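# A sharp lower bound for the fast closure of conditional independence models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the number of triples of a conditional independence model with the size of its fast closure. For $1\le k\le n$, among the semi-graphoids on $n$ variables whose fast closure has at most $2^{k-1}-1$ triples (up to symmetry), the largest are exactly the models of $k$ mutually independent blocks whose sizes differ by at most one. These models are graphoids with a perfect map. For graphoids whose fast closure has size $2^{\mu n+o(n)}$, with $0\le\mu\le 1$, we then determine all the possible exponential growth rates of the whole closure. For $\mu>1$ we prove that the whole closure of a graphoid is always exponentially larger than its fast closure, and this threshold is best possible.

**Key words:** Conditional independence models, Graphoid properties, Fast closure, Maximal triples, Extremal problems.

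## 1 Introduction

The closure $\bar J$ of a set $J$ of independence statements under the graphoid properties [7] can contain almost $4^n$ triples, where $n$ is the number of variables. Studený [10, 11] proposed to store only the dominant triples of a semi-graphoid. Baioletti, Busanello and Vantaggi [2] developed this idea for graphoids and called the resulting set $J_*$ the fast closure. Their procedure BN-DRAW [1] builds an independence map by scanning $J_*$ in place of $\bar J$, so its advantage is measured by the ratio of the two sizes.

In [1, Section 5] the theoretical comparison of these sizes is left open and described as apparently very difficult. The comparisons known to us are experimental [3] or concern single examples [8]. There is also an obvious counting bound, since a triple dominates at most $3^n$ triples, but it never forces more than about $(4/3)^n$ triples in $J_*$.

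In this paper we prove a sharp lower bound on $|J_*|$ in terms of $|\bar J|$ and $n$. It holds for every semi-graphoid, and it is attained only by models of mutually independent blocks of nearly equal size. In particular, a model containing a fixed positive fraction of all triples has a fast closure of size $\Omega(2^n)$.

The statement resembles Turán's theorem, and one step of the proof adapts the symmetrization of Zykov [12], in the weight-shifting form of Motzkin and Straus [6]. However, a semi-graphoid need not come from a graph: an independence may hold for one conditioning set and fail for another, and pairwise independent variables may be jointly dependent. We remove the first difficulty by averaging, and the second by a deletion argument.

Finally, we study the opposite inequality for graphoids. Up to subexponential factors, $2^n$ is the size above which the fast closure is guaranteed to save an exponential factor. Up to this size we describe all the possible pairs of growth rates of $|J_*|$ and $|\bar J|$.

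## 2 Graphoids and fast closure

Let $S=\{1,\dots,n\}$, with $n\ge2$, and let $S^{(3)}$ be the set of ordered triples $(A,B,C)$ of disjoint subsets of $S$ with $A,B\neq\emptyset$. We often write $AB$ for $A\cup B$. A set $\mathcal I\subseteq S^{(3)}$ is a *graphoid* if it is closed under the following rules:

- G1: from $(A,B,C)$ deduce $(B,A,C)$;
- G2: from $(A,BB',C)$ deduce $(A,B,C)$;
- G3: from $(A,BB',C)$ deduce $(A,B,CB')$;
- G4: from $(A,B,CD)$ and $(A,C,D)$ deduce $(A,BC,D)$;
- G5: from $(A,B,CD)$ and $(A,C,BD)$ deduce $(A,BC,D)$.

In each rule the sets are disjoint and the triples lie in $S^{(3)}$. A *semi-graphoid* is a set closed under G1–G4.

Following [10, 11], $(A',B',C')$ *dominates* $(A,B,C)$ if
$$A\subseteq A',\qquad B\subseteq B',\qquad C'\subseteq C\subseteq A'B'C'.$$
A semi-graphoid $\mathcal I$ contains every triple of $S^{(3)}$ dominated by one of its members. A member is *maximal* if no other member dominates it. Maximal triples come in pairs $(A,B,C)$, $(B,A,C)$, and the *fast closure* $\mathcal I_*$ consists of one triple from each pair. For $\mathcal I=\bar J$ this is the set $J_*$ of [1, 2], counted up to symmetry. Any subset of $\mathcal I$ from which $\mathcal I$ is recovered by G1–G3 meets each of these pairs, so our lower bounds apply to every such subset.

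The formulas become simpler if we add the *trivial* triples, those with $A$ or $B$ empty. Their number is $f(n)$, where
$$f(s)=2\cdot3^s-2^s .$$
Let $\hat{\mathcal I}$ be $\mathcal I$ together with all trivial triples. It satisfies G1–G4 with empty sets allowed, and its maximal triples are those of $\mathcal I$ together with $(S,\emptyset,\emptyset)$ and $(\emptyset,S,\emptyset)$. Hence the numbers of triples and of maximal triples of $\hat{\mathcal I}$ are
$$N(\mathcal I)=|\mathcal I|+f(n),\qquad M(\mathcal I)=2|\mathcal I_*|+2 .$$
The counting bound mentioned in the introduction reads $N(\mathcal I)\le3^nM(\mathcal I)$.

## 3 Block models

We first describe the models that will turn out to be extremal.

**Definition 1.** *The* block model *of a partition $S_1,\dots,S_k$ of $S$ is the set of triples $(A,B,C)\in S^{(3)}$ such that no block $S_i$ meets both $A$ and $B$. It is* balanced *if the sizes of the blocks differ by at most one.*

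This is the d-separation model of the disjoint union of complete acyclic directed graphs on the blocks, so it is a graphoid with a perfect map. A triple of $\hat{\mathcal I}$ can be chosen separately on each block. It is maximal exactly when each block lies entirely in $A$ or entirely in $B$. Therefore
$$N(\mathcal I)=\prod_{i=1}^k f(|S_i|),\qquad M(\mathcal I)=2^k. \tag{1}$$

For an integer $t\ge1$ define
$$\beta_t=\frac{f(t+1)}{f(t)},\qquad \sigma_t=\log_2\frac{f(t)}{\beta_t^{\,t}} .$$
For instance, $\beta_1=7/2$ and $\sigma_1=\log_2(8/7)\approx0.193$, while $\beta_2=23/7$ and $\sigma_2\approx0.375$.

**Lemma 1.** *For every $t\geq 1$ we have $0<\sigma_t<1$. Moreover, $f(s)\le2^{\sigma_t}\beta_t^{\,s}$ for every integer $s\ge0$, with equality exactly for $s\in\{t,t+1\}$.*

*Proof.* For $s\geq1$ we have $f(s)^2-f(s-1)f(s+1)=2\cdot6^{s-1}>0$. Thus the sequence $\log_2f(s)$ is strictly concave. It lies below the line through its values at $t$ and $t+1$, and touches it only there. Taking $s=0$ gives $\sigma_t>0$. Since $\beta_t>3$ and $f(t)<2\cdot3^t$, we also have $\sigma_t<1$. $\square$

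By (1), a block model whose blocks have size $t$ or $t+1$ satisfies $N=\beta_t^{\,n}M^{\sigma_t}$. In the next two sections we show that every other semi-graphoid satisfies $N<\beta_t^{\,n}M^{\sigma_t}$.

## 4 Marginal models

A *colouring* of $T\subseteq S$ is a pair $x=(A,B)$ of disjoint subsets of $T$. The elements of $A$ are red, those of $B$ are blue, and the others are uncoloured. The colouring is *total* if $AB=T$, and *constant* if it uses at most one colour. We also regard it as a colouring of $S$, and we put $u(x)=n-|AB|$.

**Definition 2.** *A* marginal model *is a set $\mathcal V$ of colourings of $S$, called* valid*, such that:*

- *V1: $(S,\emptyset)$ is valid, and if $(A,B)$ is valid then so is $(B,A)$;*
- *V2: if $(A,B)$ is valid, $A'\subseteq A$ and $B'\subseteq B$, then $(A',B')$ is valid;*
- *V3: if $(A,B)$ and $(AB,F)$ are valid, then so is $(A,BF)$.*

These are the axioms for marginal independence of Geiger, Paz and Pearl [5]; see [9] for a description by partial set partitions. A valid colouring is *maximal* if it has no valid proper extension in $S$. We use the weighted counts
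$$N'(\mathcal V)=\sum_{x\in\mathcal V}2^{u(x)},\qquad M'(\mathcal V)=\sum_{x\in\mathcal V\text{ maximal}}2^{u(x)} .$$

The next result eliminates the conditioning sets.

**Proposition 1.** *Let $\mathcal I$ be a semi-graphoid. For every $K\subseteq S$ the set*
$$\mathcal V_K=\{(A,B):(A,B,K\setminus AB)\in\hat{\mathcal I}\}$$
*is a marginal model, and $(A,B)$ is maximal in $\mathcal V_K$ if and only if $(A,B,K\setminus AB)$ is maximal in $\hat{\mathcal I}$. Moreover,*
$$N(\mathcal I)=2^{-n}\sum_{K\subseteq S}N'(\mathcal V_K),\qquad M(\mathcal I)=2^{-n}\sum_{K\subseteq S}M'(\mathcal V_K).$$

*Proof.* V1 is clear. If $(A',B')$ extends $(A,B)$, then $(A',B',K\setminus A'B')$ dominates $(A,B,K\setminus AB)$, and this gives V2.

For V3 put $C=K\setminus ABF$, $F_1=F\cap K$ and $F_2=F\setminus K$. The premises are $(A,B,CF_1)$ and $(AB,F,C)$. By G1–G3 the second one yields $(A,F_1,C)$ and $(A,F_2,CBF_1)$. Two applications of G4 give first $(A,BF_1,C)$ and then $(A,BF,C)$, as required.

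Suppose that $(A',B',C')\in\hat{\mathcal I}$ dominates $(A,B,K\setminus AB)$. Then $C'\subseteq K\subseteq A'B'C'$, so $C'=K\setminus A'B'$. Hence the triples of $\hat{\mathcal I}$ dominating $(A,B,K\setminus AB)$ correspond exactly to the extensions of $(A,B)$ in $\mathcal V_K$. This proves the claim on maximality.

Finally, a triple $(A,B,C)$ arises from the $2^{|AB|}$ sets $K$ with $C\subseteq K\subseteq ABC$, each time with weight $2^{n-|AB|}$. Both identities follow. $\square$

In the rest of this section $\mathcal V$ is a fixed marginal model. A set is *free* if all its total colourings are valid. Subsets of free sets are free, and so are all sets with at most one element. A minimal set that is not free is called a *circuit*.

**Lemma 2.** *Every valid total colouring of a circuit is constant.*

*Proof.* Suppose that a circuit $E$ has a valid total colouring $(E_1,E_2)$ with $E_1,E_2\ne\emptyset$. Let $(A,B)$ be any total colouring of $E$, and put $A_i=A\cap E_i$, $B_i=B\cap E_i$. Since $E_1$ and $E_2$ are free, $(B_1,A_1)$ and $(B_2,A_2)$ are valid. By V1 and V2, so is $(E_2,A_1)$.

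Rule V3 gives $(B_2,A)$ from $(B_2,A_2)$ and $(E_2,A_1)$. It gives $(B_1,AB_2)$ from $(B_1,A_1)$ and $(E_1,E_2)$. Applied to $(A,B_2)$ and $(AB_2,B_1)$, it then gives $(A,B)$. So $E$ is free, a contradiction. $\square$

When validity just means that no edge of a graph receives both colours, the valid colourings are the Widom–Rowlinson configurations of that graph. Unions of cliques maximize their number among regular graphs of given order and degree, when divisibility allows [4]. Our constraint concerns maximal colourings instead of degrees, and circuits of every size can occur.

### 4.1 Circuits with two elements

A *weighting* is a vector $w=(w_i)_{i\in S}$ of nonnegative integers with sum $n$. Its *support* is $\{i:w_i>0\}$. We put
$$Z(w)=\sum_{(A,B)\in\mathcal V}\ \prod_{i\in AB}(3^{w_i}-2^{w_i})\prod_{i\notin AB}2^{w_i}.$$
Only colourings of the support contribute to this sum, and $Z(1,\dots,1)=N'(\mathcal V)$. The following lemma is the symmetrization step.

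**Lemma 3.** *Let $\{a,b\}$ be a circuit contained in the support $T$ of $w$. Obtain $w^a$ from $w$ by moving all the weight of $b$ to $a$, and $w^b$ by moving all the weight of $a$ to $b$. There is $\lambda\in(0,1)$ such that*
$$Z(w)\le\lambda Z(w^a)+(1-\lambda)Z(w^b),$$
*and equality implies the following property. For every colouring of $T\setminus\{a,b\}$ and every colour, the three extensions giving this colour to $a$ only, to $b$ only, or to both are all valid or all invalid.*

*Proof.* Put $s=w_a+w_b$ and
$$\alpha_a=(3^{w_a}-2^{w_a})2^{w_b},\quad \alpha_b=2^{w_a}(3^{w_b}-2^{w_b}),\quad \alpha_{ab}=(3^{w_a}-2^{w_a})(3^{w_b}-2^{w_b}).$$
These numbers are positive and their sum is $3^s-2^s$. Let $\lambda=(\alpha_a+\alpha_{ab}/2)/(3^s-2^s)$.

An invalid colouring of $T\setminus\{a,b\}$ has no valid extension. Fix a valid one, and let $L_a$, $L_b$, $L_{ab}$ be the sets of colours that can validly be given to $a$ only, to $b$ only, and to both. By Lemma 2, $a$ and $b$ cannot receive different colours. Up to a common positive factor, the extensions of the fixed colouring therefore contribute
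$$2^s+\alpha_a|L_a|+\alpha_b|L_b|+\alpha_{ab}|L_{ab}|,\qquad 2^s+(3^s-2^s)|L_a|,\qquad 2^s+(3^s-2^s)|L_b|$$
to $Z(w)$, $Z(w^a)$ and $Z(w^b)$, respectively. By V2, $L_{ab}\subseteq L_a\cap L_b$. Hence $|L_{ab}|\le(|L_a|+|L_b|)/2$, with equality only if the three sets coincide. Summing over the fixed colouring proves both claims. $\square$

### 4.2 Larger circuits

We destroy the remaining circuits by deleting one element at a time. The next two lemmas measure the effect of such circuits on valid colourings and on maximal colourings.

Let $T\subseteq S$, and let $q_i\in[1/2,1]$ for $i\in T$. Colour the elements of $T$ independently, making $i$ red with probability $q_i/2$, blue with probability $q_i/2$, and uncoloured otherwise. For $U\subseteq T$, let $p(U)>0$ be the probability that the restriction to $U$ is valid.

**Lemma 4.** *If $E\subseteq U$ is a circuit with $r\ge3$ elements and $\varepsilon=2^{2-r}$, then some $v\in E$ satisfies*
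$$p(U)<p(U\setminus\{v\})\,(1-q_v^2/2)^{\varepsilon}.$$

*Proof.* Rename the elements of $E$ as $1,\dots,r$, so that $q_1\ge\dots\ge q_r$. Let $D_j$ be the set of invalid colourings of $U$ whose restriction to $U\setminus\{j\}$ is valid. Its probability is $\Delta_j=p(U\setminus\{j\})-p(U)$.

Let $x_0$ be the random colouring of $U$, and let $c_1,\dots,c_r$ be uniform colours, independent of each other and of $x_0$. Obtain $x_j$ from $x_{j-1}$ by giving $j$ the colour $c_j$. With probability $p(U)(1-2^{1-r})$, the colouring $x_0$ is valid and the $c_j$ are not all equal. In this case $x_r$ is invalid by Lemma 2. So, for some $j$, the colouring $x_{j-1}$ is valid and $x_j$ is not.

For a given $j$, the last event requires that $x_j\in D_j$ and that $j$ does not have colour $c_j$ in $x_0$. The law of $x_j$ is that of $x_0$ conditioned on $1,\dots,j$ being coloured. Hence $x_j\in D_j$ has probability at most $\Delta_j/(q_1\cdots q_j)$. The state of $j$ in $x_0$ is independent of $x_j$, so, given $x_j$, the second requirement has probability $1-q_j/2$. Consequently
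$$p(U)(1-2^{1-r})\le\sum_{j=1}^r\frac{(1-q_j/2)\Delta_j}{q_1\cdots q_j}. \tag{2}$$

Suppose that the lemma fails, and put $y_j=\sqrt{1-q_j^2/2}$. Since $0<2\varepsilon\le1$, Bernoulli's inequality gives, for every $j$,
$$\frac{\Delta_j}{p(U)}\le y_j^{-2\varepsilon}-1\le2\varepsilon\Big(\frac1{y_j}-1\Big)=\frac{\varepsilon q_j^2}{y_j+y_j^2}.$$
We also have $y_j+y_j^2>\frac73(1-q_j/2)$. Indeed, the left side is concave in $q_j$ and the right side is affine, and at $q_j=1/2$ and $q_j=1$ the inequality reads $\sqrt{7/8}>7/8$ and $\sqrt{1/2}>2/3$. Substituting in (2), we obtain
$$1-2^{1-r}<\frac37\,\varepsilon\sum_{j=1}^r\frac{q_j}{q_1\cdots q_{j-1}}.$$

The first three terms of the sum add up to at most $q_1+1+1/q_1\le7/2$. For $j\ge4$, the $j$-th term is at most $2^{j-2}$. The sum is thus at most $2^{r-1}-1/2$, and
$$1-2^{1-r}<\tfrac67(1-2^{-r}).$$
This is equivalent to $2^r<8$, a contradiction. $\square$

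**Lemma 5.** *Let $T_0\subseteq S$, and let $T_j=T_{j-1}\setminus\{v_j\}$ with $v_j\in T_{j-1}$, for $j=1,\dots,h$. Suppose that $T_h$ is free and that every circuit contained in $T_{j-1}$ has at least $r_j$ elements. Then*
$$\log_2M'(\mathcal V)\ge|T_0|-\sum_{j=1}^h2^{2-r_j}.$$

*Proof.* Start from $T_h$ and examine $v_h,\dots,v_1$ in this order. Add an element if the current set stays free, and reject it otherwise. Let $Y$ be the final free set. When $v_j$ is rejected, the current set is free and contained in $T_j$. So there is a circuit $E_j\subseteq T_{j-1}$ with $v_j\in E_j$ and $E_j\setminus\{v_j\}\subseteq Y$.

For each of the $2^{|Y|}$ total colourings $x$ of $Y$, choose a maximal valid extension $x^*$. These extensions are distinct. If $v_j$ is rejected, then by Lemma 2 it is uncoloured in $x^*$ unless $x$ is constant on $E_j\setminus\{v_j\}$. For uniformly random $x$, this exception has probability $2^{2-|E_j|}\le2^{2-r_j}$. By Jensen's inequality,
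$$\log_2M'(\mathcal V)\ge|Y|+\mathbb E\,u(x^*)\ge|Y|+\sum_{v_j\text{ rejected}}(1-2^{2-r_j}).$$
Exactly $|T_0|-|Y|$ elements are rejected, and the claim follows. $\square$

## 5 The lower bound

We say that $\mathcal V$ has *block type* on $T$ if there is a partition of $T$ such that a colouring of $T$ is valid exactly when no block contains both colours.

**Proposition 2.** *For every marginal model $\mathcal V$, every weighting $w$ and every integer $t\ge1$,*
$$Z(w)\le\beta_t^{\,n}M'(\mathcal V)^{\sigma_t}.$$
*If equality holds, then $\mathcal V$ has block type on the support of $w$, and each block has total weight $t$ or $t+1$.*

*Proof.* Write $\beta=\beta_t$ and $\sigma=\sigma_t$. We use induction on the size of the support $T$.

Suppose first that $T$ contains no circuit with two elements; this covers the case $|T|=1$. For $i\in T$ put $q_i=2(3^{w_i}-2^{w_i})/f(w_i)$, which lies in $[1/2,1]$. Direct computation gives
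$$Z(w)=p(T)\prod_{i\in T}f(w_i),\qquad 1-\frac{q_i^2}{2}=\frac{f(2w_i)}{f(w_i)^2}.$$
Hence, by Lemma 1, for $0\le\varepsilon\le1/2$ we have
$$f(w_i)(1-q_i^2/2)^\varepsilon=f(w_i)^{1-2\varepsilon}f(2w_i)^\varepsilon\le2^{\sigma(1-\varepsilon)}\beta^{w_i}. \tag{3}$$

Put $T_0=T$. As long as $T_{j-1}$ is not free, take a smallest circuit in it, of size $r_j\ge3$. Let $v_j$ be the element given by Lemma 4 for $U=T_{j-1}$, and put $T_j=T_{j-1}\setminus\{v_j\}$ and $\varepsilon_j=2^{2-r_j}$. The process stops at a free set $T_h$, for which $p(T_h)=1$. Using Lemma 4, then (3) (with $\varepsilon=0$ for $i\in T_h$), and then Lemma 5, we get
$$Z(w)\le\prod_{i\in T}f(w_i)\prod_{j=1}^h(1-q_{v_j}^2/2)^{\varepsilon_j}\le\beta^n2^{\sigma(|T|-\sum_j\varepsilon_j)}\le\beta^nM'(\mathcal V)^\sigma .$$
The first inequality is strict if $h\ge1$. So equality forces $T$ to be free, that is, of block type with singleton blocks. By Lemma 1 it also forces $w_i\in\{t,t+1\}$ for all $i\in T$.

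Suppose now that $T$ contains a circuit $\{a,b\}$. The weightings $w^a$ and $w^b$ have smaller supports, so the bound follows from Lemma 3 and induction.

If equality holds for $w$, then it holds for $w^a$ and in Lemma 3. By induction $\mathcal V$ has block type on $T\setminus\{b\}$, with blocks of $w^a$-weight $t$ or $t+1$. Consider a colouring of $T$ in which $b$ is coloured. If $a$ has the other colour, the colouring is invalid by Lemma 2. Otherwise, by Lemma 3, its validity does not change when we give $a$ the colour of $b$ and make $b$ uncoloured. Adding $b$ to the block of $a$ therefore shows that $\mathcal V$ has block type on $T$, with the required weights. $\square$

We can now prove the main result.

**Theorem 1.** *For every semi-graphoid $\mathcal I$ on $n$ variables and every integer $t\ge1$,*
$$|\mathcal I|+2\cdot3^n-2^n\ \le\ \beta_t^{\,n}\,\big(2|\mathcal I_*|+2\big)^{\sigma_t}.$$
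*Equality holds if and only if $\mathcal I$ is a block model all of whose blocks have size $t$ or $t+1$.*

*Proof.* We use Proposition 1, Proposition 2 with $w=(1,\dots,1)$, and the concavity of $z\mapsto z^{\sigma_t}$:
$$N(\mathcal I)=2^{-n}\sum_KN'(\mathcal V_K)\le\beta_t^{\,n}\,2^{-n}\sum_KM'(\mathcal V_K)^{\sigma_t}\le\beta_t^{\,n}M(\mathcal I)^{\sigma_t}.$$

If equality holds, every $\mathcal V_K$ has block type on $S$, with blocks of size $t$ or $t+1$. In particular, its maximal colourings are total. By Proposition 1, every maximal triple of $\hat{\mathcal I}$ then has the form $(A,S\setminus A,\emptyset)$. Hence these triples correspond exactly to the maximal colourings of $\mathcal V_\emptyset$. A semi-graphoid is determined by its maximal triples, so $\mathcal I$ is the block model of the partition of $\mathcal V_\emptyset$. The converse follows from (1) and Lemma 1. $\square$

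**Corollary 1.** *Let $1\le k\le n$ and write $n=kt+d$ with $0\le d<k$. If a semi-graphoid $\mathcal I$ on $n$ variables has $|\mathcal I_*|\le2^{k-1}-1$, then*
$$|\mathcal I|\le f(t)^{k-d}f(t+1)^d-f(n).$$
*Equality holds exactly for the balanced block models with $k$ blocks.*

*Proof.* We have $M(\mathcal I)\le2^k$, and $\beta_t^{\,n}2^{k\sigma_t}=f(t)^{k-d}f(t+1)^d$ by Lemma 1. So the bound follows from Theorem 1. Since $\sigma_t>0$, equality means that $M(\mathcal I)=2^k$ and that equality holds in Theorem 1. $\square$

Since block models have perfect maps, the bound remains optimal for graphoids, and even for models represented by an acyclic directed graph.

*Example 1.* For $n=12$ we have $|S^{(3)}|=15\,718\,430$. A fast closure with at most $31$ triples represents at most $14^6-f(12)=6\,470\,750$ of them, and only six mutually independent pairs reach this number. The counting bound gives no restriction in this case.

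**Corollary 2.** *Let $0<\delta\le1$. If a semi-graphoid $\mathcal I$ on $n$ variables has $|\mathcal I|\ge\delta4^n$, then $2|\mathcal I_*|+2\ge\delta^{5.2}\,2^n$.*

*Proof.* For $t=1$, Theorem 1 reads $N/4^n\le(M/2^n)^{\sigma_1}$, and $1/\sigma_1<5.2$. $\square$

A semi-graphoid can also be stored through its elementary triples, those with $|A|=|B|=1$ (see [8]). There are at most
$$R_n=n(n-1)2^{n-2}$$
of them. So, for fixed $\delta$, the fast closure of a model as in Corollary 2 is shorter than this list by a factor $O(n^2)$ at most.

The next example shows that the bound depends on contraction, and not only on dominance.

*Example 2.* Choose $\lceil2^{n/2}\rceil$ triples $(A,S\setminus A,\emptyset)$ independently and uniformly. At least half of the $4^n$ triples $(A',B',C')$, trivial ones included, have $|A'B'|\le n/2$. Each of these is dominated by some chosen triple with probability at least $1-1/e$. Hence, for large $n$, some set closed under G1–G3 has at least $0.3\cdot4^n$ triples and only $O(2^{n/2})$ maximal ones.

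## 6 Growth rates

We now bound the fast closure from above. Here the intersection rule G5 is used.

**Proposition 3.** *Every graphoid $\mathcal I$ on $n$ variables satisfies*
$$\frac{|\mathcal I|}{R_n}\ge\Big(\frac{2|\mathcal I_*|}{R_n}\Big)^{\log_34}.$$

*Proof.* Divide the triples $(A,B,C)\in\mathcal I$ into $R_n$ classes, possibly empty, according to $X=ABC$, $a=\min A$ and $b=\min B$. Fix a class with $s$ triples, of which $m$ are maximal in $\mathcal I$. By convexity it suffices to prove $s\ge m^{\log_34}$, and we may assume $m\geq1$.

Write $[A,B]$ for $(A,B,X\setminus AB)$. By G1 and G3, a triple $[A,B]$ stays in $\mathcal I$ when $A$ and $B$ are replaced by nonempty subsets. If $[A,B]$ and $[A',B]$ are in $\mathcal I$, then so is $[A\cup A',B]$: when $A'\not\subseteq A$, apply G1 and G5 to $[A,B]$ and $[A'\setminus A,B]$. Thus the maximal triples of the class have distinct second components and, by symmetry, distinct first components.

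Let $U$ be the set of $i\in X\setminus\{b\}$ such that $i>a$ and $[\{a,i\},\{b\}]\in\mathcal I$. For every $W\subseteq U$ the triple $[\{a\}\cup W,\{b\}]$ is in the class, so $s\ge2^{|U|}$. Moreover, every triple of the class has $A\setminus\{a\}\subseteq U$. Summing over the maximal triples of the class, we obtain
$$\sum2^{1-|A|}\le(3/2)^{|U|}\le s^{\log_2(3/2)},\qquad \sum2^{|A|-1}\le s .$$
The last inequality counts the distinct triples $[A',B]$ with $a\in A'\subseteq A$. By the Cauchy–Schwarz inequality, $m^2\le s^{\log_23}$, which is the claim. $\square$

**Definition 3.** *A pair $(\mu,\nu)$ is* attainable *if there are nonempty graphoids $\mathcal I^{(n)}$ on $n$ variables, for all large $n$, with $|\mathcal I^{(n)}_*|=2^{\mu n+o(n)}$ and $|\mathcal I^{(n)}|=2^{\nu n+o(n)}$.*

Let $\Phi$ be the continuous function on $[0,1]$ that is affine on each interval $[\frac1{t+1},\frac1t]$ and satisfies
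$$\Phi(0)=\log_23,\qquad \Phi(1/t)=\tfrac1t\log_2(2\cdot3^t-2^t)\quad(t=1,2,\dots).$$
By Lemma 1, $\Phi(\mu)=\log_2\beta_t+\sigma_t\mu$ on $[\frac1{t+1},\frac1t]$.

**Theorem 2.** *For $0\le\mu\le1$, the pair $(\mu,\nu)$ is attainable if and only if $\mu\le\nu\le\Phi(\mu)$. For $\mu>1$, every attainable pair satisfies $\nu\ge1+(\mu-1)\log_34>\mu$.*

*Proof.* The second statement follows from Proposition 3. In the first one, $\nu\ge\mu$ is clear. The inequality $\nu\le\Phi(\mu)$ follows from Theorem 1: for $\mu>0$ choose $t$ with $\frac1{t+1}\le\mu\le\frac1t$, and for $\mu=0$ let $t\to\infty$.

For the converse we use the following operation. Given graphoids $\mathcal I$ and $\mathcal I'$ and a new variable $z$, put
$$\mathcal I\oplus\mathcal I'=\mathcal I\cup\{(A,B,C\cup\{z\}):(A,B,C)\in\mathcal I'\}.$$
Since $z$ occurs only in conditioning sets, the premises of any rule lie in the same one of the two parts. So $\mathcal I\oplus\mathcal I'$ is a graphoid. No triple of one part dominates a triple of the other, so the sizes of the fast closures add, as do the sizes of the models. Adding unused variables changes neither size.

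Start from the graphoid generated by $(\{1\},\{2\},\emptyset)$, and replace the current model $\mathcal I$ by $\mathcal I\oplus\mathcal I$ a total of $j=\lfloor\mu(n-3)\rfloor$ times. The result is a graphoid $\mathcal I$ on at most $n-1$ variables with $|\mathcal I_*|=2^j$ and $|\mathcal I|=2^{j+1}$.

Next put
$$n'=\max\{2,\lfloor(n-1)\nu/\Phi(\mu)\rfloor\},\qquad k=\max\{2,\lceil\mu n'\rceil\},$$
and let $\mathcal I'$ be a balanced block model with $k$ blocks on $n'$ variables. Then $|\mathcal I'_*|\le2^{\mu n+2}$, and by (1) the set $\hat{\mathcal I}'$ has $2^{n'\Phi(k/n')}=2^{\nu n+o(n)}$ triples. At least $1/16$ of them are nontrivial. Indeed, in a uniformly chosen triple the first block meets $A$ and the second meets $B$ independently, each with probability at least $1/4$.

Regard both models as graphoids on $\{1,\dots,n-1\}$. Since $\nu\ge\mu$, the model $\mathcal I\oplus\mathcal I'$ attains $(\mu,\nu)$. $\square$

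Thus, for $\mu\le1$, the ratio $|\bar J|/|J_*|$ can have any exponential rate between $0$ and $\Phi(\mu)-\mu$, and no other. The upper end decreases from $\log_23$ at $\mu=0$ to $1$ at $\mu=1$. For $\mu>1$ the rate is always positive. The last example shows that this range occurs.

*Example 3.* Let $2\le j\le n/2$ and $W=\{1,\dots,2j\}$. The triples with $AB\subseteq W$ and $|ABC\cap W|\le j$ form a graphoid, because each rule preserves both conditions. Its maximal triples are those with $|AB|=j$, so
$$|\mathcal I_*|=2^{n-2j}\binom{2j}{j}(2^{j-1}-1),\qquad |\mathcal I|=2^{n-2j}\sum_{i=2}^{j}\binom{2j}{i}(3^i-2^{i+1}+1).$$
Hence $(\mu,\,1+(\mu-1)\log_23)$ is attainable for $1<\mu\le3/2$. In particular, the exponent $\log_34\approx1.26$ in Proposition 3 cannot be raised above $\log_23\approx1.58$.

## 7 Conclusions

We have given a sharp lower bound on the size of the fast closure of a semi-graphoid in terms of the size of the model, and we have identified all the cases of equality. For graphoids with fast closure of size at most $2^{n+o(n)}$, this settles the comparison raised in [1] at the level of exponential growth rates. These bounds concern the lists scanned by BN-DRAW and by the standard procedure; they say nothing about other data structures.

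Two questions remain open. The first is the smallest attainable $\nu$ for $\mu>1$, where Theorem 2 and Example 3 leave a gap. The second is the exact maximum of $|\bar J|$ for a given bound on $|J_*|$ that is not of the form $2^{k-1}-1$.
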